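# Contrastive–Adversarial Learning Controls the Ideal Joint Risk: A Sharp Window for Domain Adaptation with Disjoint Supports and Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligned features transfer only if each target class is matched to the correct source class. We prove that contrastive learning with a domain adversary finds this matching from unlabeled data. The domains may have disjoint supports and different class proportions, and no augmentation need connect them. Suppose that each class has an augmentation graph with spectral gap $\gamma$, and that the graphs of different classes are at intrinsic distance at least $\delta$. Then the ideal joint risk of every encoder is at most $108/(\gamma\delta^2)$ times its excess pretraining loss. The adversarial weight $\lambda$ has a sharp window. For $\lambda\le1$, minimizers can separate the domains. Just above $1$, they transfer, with zero target error when corresponding classes have the same graph. Under a fixed label shift, they can merge different classes once $\lambda-1$ exceeds a constant multiple of $\gamma\delta^2$. We also prove a non-asymptotic target-error bound for neural networks with no alignment or calibration assumption. Without a separation condition such as $\delta>0$, no algorithm has such a guarantee.

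## 1 Introduction

Unsupervised domain adaptation (UDA) uses labeled source data and unlabeled target data to predict target labels. The bound of Ben-David et al. (2010) contains the source error, a discrepancy between the feature distributions, and the *ideal joint risk*, which is the error of the best classifier for both domains. Adversarial methods reduce the first two terms (Ganin et al., 2016) but leave the third uncontrolled. They can match the wrong classes, and under label shift perfect alignment forces them to do so (Zhao et al., 2019; Johansson et al., 2019). The guarantees for contrastive pretraining avoid this problem by requiring augmentations that connect each target class to its source class (Shen et al., 2022; HaoChen et al., 2022).

Jiao et al. (2026) combine the two losses in Joint Contrastive-Adversarial Representation Learning (JCAR). Their analysis passes from source to target by assuming that the feature laws and the conditional label laws agree. It also assumes a calibration inequality. This leaves open whether minimizing the objective matches the right classes at all.

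We show that it does, through a mechanism that neither loss has alone. The contrastive loss rewards features that reveal the domain, because they help to reject negatives from the other domain. An adversary of weight one cancels this reward exactly. What remains is a penalty on differences between the two domains' *augmentation kernels* in feature space. Thus the objective compares whole augmentation graphs, although its discriminator sees one feature at a time. Merging different graphs is costly, and merging identical graphs is free regardless of their masses. A small surplus of adversarial weight therefore merges exactly the right classes.

The paper makes three contributions.

- We bound the ideal joint risk of every encoder linearly by its unlabeled pretraining loss (Theorem 2), and deduce a target-error bound under label shift (Theorem 3). The first bound does not depend on the dimension, the number of classes, or their proportions.
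- We show that the lower end of the window for $\lambda$ is exact and that its width has the optimal order in $\gamma$ and $\delta$ (Theorem 4). With within-domain negatives, or with a single negative, there are problems on which no weight works (Propositions 6 and 7).
- We prove a finite-sample bound on the target classification error of the neural estimator (Theorem 5).

### 1.1 Organization

Sections 2 and 3 define the model and the procedure. Section 4 states the guarantees, Section 5 examines variants of the objective, and Section 6 concludes. Related work and all proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

All spaces are standard Borel and logarithms are natural. We write $H$ for entropy and $I$ for mutual information. The Hellinger distance satisfies $d_H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2\le\min\{2,\mathrm{KL}(P\|Q)\}$. It does not increase when a common Markov kernel is applied to both laws.

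The domain is $Z\in\{S,T\}$, identified with $\{1,-1\}$, and $\alpha:=P(Z=S)$. The label is $Y\in\{1,\dots,C\}$ with $C\ge2$. We call $A=(Z,Y)$ the *cell* and assume $p_a:=P(A=a)>0$. Given $A=a$, two augmented views $(X,X^+)$ have a symmetric law $\pi_a$ with marginal $\mu_a$. This pair law is the augmentation graph of the cell. Put

$$\theta_y(z):=P(Z=z\mid Y=y),\qquad \vartheta:=\min_y\theta_y(S),\qquad L:=\max_{z,y,y'}\log\frac{\theta_y(z)}{\theta_{y'}(z)}.$$

Thus $L=0$ exactly when there is no label shift.

An *encoder* $f$ is a measurable map into any feature space. It may be randomized, independently for each view. We write $U=f(X)$ and $U^+=f(X^+)$.

**Definition 2.1 (Contrastive loss).** Let $U_0=U^+$, and let $U_1,\dots,U_K$ encode independent negatives drawn from the pooled law of $X$. For a score $s$, define

$$\mathcal R_K(f,s):=\mathbb E\log\Big(\frac1{K+1}\sum_{j=0}^K e^{s(U,U_j)-s(U,U_0)}\Big).$$

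Every $K$ and $s$ satisfy $\mathcal R_K(f,s)\ge-I(U;U^+)$, and the bound is approached by optimal scores as $K\to\infty$ (van den Oord et al., 2018; Poole et al., 2019). We write $\mathcal R_K(f)$ when $s$ is the inner product.

**Definition 2.2 (Domain discrimination loss).** For a discriminator $h$, let $\mathcal R_d(f,h):=H(Z)-\mathbb E\log(1+e^{-Zh(U)})$. Its supremum over all $h$ is $I(U;Z)$.

**Definition 2.3 (Distance between augmentation graphs).** Let $\pi,\pi'$ be pair laws with views in $\mathcal X,\mathcal X'$. Let $F:\mathcal X\to\mathcal X'$ and $G:\mathcal X'\to\mathcal X$ be Markov kernels, applied independently to each view. Define two laws on $(\mathcal X\times\mathcal X')^2$:

- $P_F$ draws a pair from $\pi$ and replaces each view $x$ by $(x,F(x))$;
- $P^G$ draws a pair from $\pi'$ and replaces each view $x'$ by $(G(x'),x')$.

Set $\operatorname{dist}(\pi,\pi'):=\inf_{F,G}d_H(P_F,P^G)$.

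A *rendering* of $\pi$ passes each view independently through a Markov kernel whose output determines its input. Examples are arbitrary injective nonlinear maps and the appending of style noise. The distance is invariant under rendering (Lemma 8), so it ignores how a domain looks.

## 3 Problem Formulation

### 3.1 Representation learning

The first stage receives $n$ independent tuples, each consisting of a positive pair, its domain tag, and $K$ negatives. It computes

$$\hat f\in\arg\min_{f\in\mathcal F}\max_{h\in\mathcal H}\ \hat{\mathcal R}_K(f)+\lambda\hat{\mathcal R}_d(f,h),\tag{1}$$

where hats denote sample averages. Jiao et al. (2026) analyze $K=1$ and $\lambda=1$. Their experiments use two views, several negatives and an adjustable weight, as we do. With many negatives and optimal scores and discriminators, the population objective is

$$\mathcal L_\lambda(f):=-I(U;U^+)+\lambda I(U;Z).$$

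### 3.2 Downstream tasks

The second stage freezes the encoder and fits a classifier $g$ to $m$ labeled source samples, independent of the first stage. Write $\operatorname{err}_z(g\circ f):=P(g(U)\ne Y\mid Z=z)$. The ideal joint risk is

$$\epsilon(f):=\min_g P(g(U)\ne Y)=\min_g\{\alpha\operatorname{err}_S(g\circ f)+(1-\alpha)\operatorname{err}_T(g\circ f)\}.$$

We denote a minimizing classifier by $\hat y$.

## 4 Error Analysis

**Assumption 4.1 (Connected classes).** The cell $A$ is a function of $X$, and $I(X;X^+)<\infty$. For some $\gamma\in(0,1]$, every cell $a$ and every bounded $\varphi$ satisfy

$$\gamma\operatorname{Var}_{\mu_a}(\varphi)\le\tfrac12\mathbb E_{\pi_a}(\varphi(X)-\varphi(X^+))^2.$$

**Assumption 4.2 (Distinguishable classes).** $\delta:=\min_{y\ne y'}\operatorname{dist}(\pi_{S,y},\pi_{T,y'})>0$.

Corresponding classes need not have the same graph. We measure their difference by

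$$\delta_0^2:=\sum_yP(Y=y)\operatorname{dist}(\pi_{S,y},\pi_{T,y})^2.$$

*Remark.* Assumption 4.1 is a spectral form of the cluster and conductance conditions of HaoChen et al. (2022), with no edges between cells. If the domains overlap and $Y$ is a function of $(X,Z)$, append $Z$ to $X$. Our inequalities for arbitrary encoders then include those that ignore the tag. Assumption 4.2 can be checked with one number per class: by Lemma 8, it suffices that $d_H(\pi_a,\mu_a\otimes\mu_a)$ differs between the cells being compared. Neither assumption concerns a learned representation.

The analysis starts from an identity at weight one. Let $I_0:=I(X;X^+\mid Z)$ and $D(f):=\mathcal L_1(f)+I_0$. Both depend only on the unlabeled distribution.

**Lemma 1.** Under Assumption 4.1, $D(f)=D_1+D_2+D_3$, where the three nonnegative terms are

$$D_1=H(Y\mid U,Z),\qquad D_2=I(X;X^+\mid A)-I(U;U^+\mid A),\qquad D_3=I(U^+;A\mid U).$$

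The first term penalizes mixing classes within a domain, and the second penalizes discarding the structure of a class. The third penalizes cells that share a feature but move differently from it under augmentation. Together they exclude incorrect matchings.

**Theorem 2 (Ideal joint risk).** Under Assumptions 4.1–4.2, every encoder satisfies

$$\epsilon(f)\le\kappa D(f),\qquad \kappa:=\frac{108}{\gamma\delta^2}.$$

To obtain transfer, the correct classes must also be merged. Define

$$\mathcal L^0_\lambda:=-I_0+(\lambda-1)I(Y;Z),\qquad \Delta_\lambda(f):=\mathcal L_\lambda(f)-\mathcal L_\lambda^0.$$

**Theorem 3 (Target error).** Suppose Assumptions 4.1–4.2 hold and

$$1<\lambda\le1+\frac{\gamma\delta^2}{216L},\tag{2}$$

with no upper restriction when $L=0$. Then every encoder $f$ and classifier $g$ satisfy $\epsilon(f)\le2\kappa\Delta_\lambda(f)$ and

$$\operatorname{err}_T(g\circ f)\le\frac{2}{(1-\alpha)\vartheta}\Big[\alpha\operatorname{err}_S(g\circ f)+\Big(3\kappa+\frac1{\lambda-1}\Big)\Delta_\lambda(f)\Big].\tag{3}$$

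Moreover, $0\le\inf_f\Delta_\lambda(f)\le\max\{1,\lambda-1\}\,\delta_0^2$.

*Remark.* If $\delta_0=0$, then $\Delta_\lambda$ is exactly the excess pretraining risk, so (3) is a calibration inequality. Every minimizer then has zero target error with every source-optimal classifier. For general $\delta_0$, take $\lambda=1+1/(2\kappa(1+L))$. Along any minimizing sequence of encoders, source-optimal classifiers satisfy

$$\limsup\operatorname{err}_T\lesssim\frac{1+L}{(1-\alpha)\vartheta}\cdot\frac{\delta_0^2}{\gamma\delta^2},$$

with a universal constant.

**Theorem 4 (Sharpness).**

(i) Under Assumption 4.1, for $0\le\lambda<1$ every minimizer of $\mathcal L_\lambda$ admits a classifier with source error $0$ and target error $1$. For $\lambda=1$, some minimizer does.

(ii) There are a universal $c>0$ and two-class problems with $\alpha=1/2$, $L=\log3$ and $\delta_0=0$, in which $\gamma$ and $\delta$ can independently be made arbitrarily small, with the following properties. Some encoder has $\epsilon(f)\ge0.1$ and $D(f)\le c\gamma\delta^2$. For every $\lambda\ge1+c\gamma\delta^2$, every minimizing sequence for $\mathcal L_\lambda$ has $\liminf\epsilon(f)\ge0.1$.

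(iii) Consider any two-class source satisfying Assumption 4.1 with $\operatorname{dist}(\pi_{S,1},\pi_{S,2})<\eta$. There are two targets satisfying that assumption with the same $\gamma$, with $\delta_0=0$ and $\delta=\operatorname{dist}(\pi_{S,1},\pi_{S,2})$, such that the following holds. Any learner that knows the labeled source law and sees $n$ unlabeled target pairs has expected target error at least $(1-\eta\sqrt{n+1})/2$ on one of them.

Part (ii) shows that both $\kappa$ and the width in (2) have the optimal order in $\gamma$ and $\delta$. Part (iii) shows that order $\delta^{-2}$ target pairs are necessary, and that no sample size suffices when $\delta=0$.

### 4.1 Non-asymptotic error bounds

We now return to (1), which has finitely many samples and negatives and uses inner-product scores. Let $r_a:=d\pi_a/d(\mu_a\otimes\mu_a)$.

**Assumption 4.3 (Smooth latent model).** The views lie in $[0,1]^p$. There is a $\beta$-Hölder map $(\phi,\psi):[0,1]^p\to\mathbb R^{d-2}\times\mathbb R^2$ such that:

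- $\psi(X)=(\cos(2\pi Y/C),\sin(2\pi Y/C))$;
- $\phi(X)$ is independent of $Z$ given $Y$;
- $r_{z,y}(x,x')=c_y\exp\langle\phi(x),\phi(x')\rangle$ for constants $c_y$.

For example, let each class be uniform on a sphere with von Mises–Fisher positives, as in Zimmermann et al. (2021). Give different classes different concentrations, and place the $2C$ cells in $[0,1]^p$ by arbitrary smooth embeddings with disjoint images. All three assumptions then hold. The position of a target cell says nothing about its label.

Let $n\ge3$, $\sigma=n^{-1/(4+\max\{d,3p/\beta\})}$, and $B=c_0\sqrt{\log n}$ for a sufficiently large constant $c_0$. Define the random rounding $\bar u:=\sigma\lfloor u/\sigma+\xi\mathbf 1\rfloor$, where $\xi$ is uniform on $[0,1)$. It satisfies $\mathbb E\bar u=u$. We use the following classes.

(a) $\mathcal F$ consists of the $d$-output ReLU networks of Lemma 11 with $N\asymp\sigma^{-3p/\beta}$, clipped to $[-1,1]^d$ and multiplied by $B$.

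(b) $\mathcal H$ consists of the functions $h(u)=\mathbb E\,c(\bar u)$ on $[-B,B]^d$, for $c:\sigma\mathbb Z^d\to[-\log n,\log n]$. These are ReLU networks with $O((B/\sigma)^d)$ parameters, because $P(\bar u=\sigma k)=(1-\max\{0,\max_ix_i\}+\min\{0,\min_ix_i\})_+$ for $x=u/\sigma-k$.

(c) $\mathcal G$ consists of the classifiers that are constant on the cubes of a grid of side $1/(dB)$ covering $[-2B,2B]^d$.

Let $\bar f$ be $\hat f$ followed by rounding. Let $\hat g\in\mathcal G$ minimize the empirical source error of $g\circ\bar f$, which is a majority vote in each cube. We allow the training pairs to come from any law with the model's marginals that is within total variation $\rho$ of the model. This covers augmentations that sometimes leave their cell.

**Theorem 5.** Under Assumptions 4.1–4.3, with $\lambda\le2$ satisfying (2),

$$\mathbb E\operatorname{err}_T(\hat g\circ\bar f)\le\Big(\kappa+\frac1{\lambda-1}\Big)\Big[\widetilde O\Big(n^{-\frac{2}{4+\max\{d,3p/\beta\}}}+\rho\Big)+O\Big(\frac1K\Big)\Big]+\widetilde O\Big(\frac1m\Big).$$

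Here $\widetilde O$ hides powers of $\log n$. The constants depend only on $p,d,\beta,C$, the Hölder radius and the cell masses.

*Remark.* The choice $\lambda=1+1/\log n$ satisfies (2) for all large $n$. It requires no knowledge of $\gamma$, $\delta$ or $L$, and costs one logarithmic factor.

**Discussion.** Jiao et al. (2026) compare their estimator with the best predictor on a population minimizer of the pretraining loss. Theorem 4 and Proposition 7 show that such minimizers can themselves fail to transfer. Theorem 5 bounds the target error itself. Their labels may be noisy and ours are deterministic, so the rates in $m$ are not comparable. The transfer guarantees of Shen et al. (2022) and HaoChen et al. (2022) rely on cross-domain edges and give nothing in our setting.

## 5 Ablations of the Objective

Theorem 4(i) shows that the contrastive loss alone is insufficient, and the adversarial loss alone is minimized by a constant. The sampling of negatives also matters.

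A natural way to remove the reward for revealing the domain is to draw negatives from the anchor's own domain. This loses the guarantee.

**Proposition 6.** There is a finite problem satisfying Assumptions 4.1–4.2 with $\delta_0=0$ on which the following holds. With within-domain negatives, for every $K\ge1$ and $\lambda>0$, every minimizing sequence for $\inf_s\mathcal R_K(f,s)+\lambda I(U;Z)$ has $\liminf\epsilon(f)\ge0.06$.

A single pooled negative is also insufficient.

**Proposition 7.** There is a finite problem satisfying Assumptions 4.1–4.2 with $\delta_0=0$ on which the following holds. For every $\lambda\ge0$, every minimizer of $\inf_s\mathcal R_1(f,s)+\lambda I(U;Z)$ over deterministic encoders admits a source-optimal $g$ with $P(g(U)\ne Y)\ge0.08$.

## 6 Conclusion

With many pooled negatives and an adversarial weight slightly above one, JCAR matches classes through their augmentation graphs. This controls the ideal joint risk without target labels, cross-domain pairs or estimates of the label shift.

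The results concern objective values and do not show that gradient methods reach small ones. The bound for unequal graphs is informative when $\delta_0^2\ll\gamma\delta^2$, and we have not tested this condition on image benchmarks. We do not claim that the dependence on $n$ or $K$ in Theorem 5 is optimal.

# Appendix

## A Related Work

Ruan et al. (2022) combine InfoNCE with a domain bottleneck. Apart from JCAR, this is the closest earlier objective, and its guarantee requires augmentations that are agnostic to the domain. Federici et al. (2021) use chain-rule decompositions to compare invariance criteria. Lemma 1 is an identity of that kind, with the second view as the response.

Under label shift, Wu et al. (2019) relax the alignment constraint and obtain a guarantee when target clusters are connected to the source. Tachet des Combes et al. (2020) identify class-conditional alignment as the appropriate goal and pursue it with importance weights. In Theorem 3 it follows from minimizing an unweighted, unlabeled objective.

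Unpaired alignment is identifiable for suitable linear models (Gulrajani and Hashimoto, 2022; Timilsina et al., 2024), and for maps with sparse Jacobians given one paired example (Shrestha et al., 2026). The idea of matching spaces by their internal structure comes from Gromov–Wasserstein theory (Mémoli, 2011). Definition 2.3 is in the spirit of its unbalanced version (Séjourné et al., 2021). Syrota et al. (2026) prove identifiability and consistency, without a rate, for explicit Gromov–Wasserstein alignment of two encodings of one distribution.

To our knowledge, no earlier result controls the ideal joint risk by a contrastive–adversarial loss without cross-domain connections, or identifies the window (2).

## B Proof of Lemma 1

Expanding $I(U^+;U,A)$ in two ways and using symmetry gives

$$I(U;U^+)=I(U;A)+I(U;U^+\mid A)-D_3.$$

Also $I(U;A)=I(U;Z)+H(Y\mid Z)-D_1$. Hence

$$\mathcal L_1(f)=-H(Y\mid Z)-I(U;U^+\mid A)+D_1+D_3.$$

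Either view determines $A$, so $I_0=H(Y\mid Z)+I(X;X^+\mid A)$. Adding the last two equations proves the identity. Data processing gives $D_2\ge0$. ∎

## C Proof of Theorem 2

Let $\Pi_a$ be the law of $(U,U^+)$ given $A=a$, and let $\Pi=\sum_ap_a\Pi_a$. Define the posterior vectors

$$q_b=P(A=b\mid U),\qquad q_b^+=P(A=b\mid U^+),\qquad Q_b=P(A=b\mid U,U^+).$$

By symmetry, $q$ and $q^+$ are the same function evaluated at $U$ and $U^+$. Square roots of vectors are taken coordinatewise.

**Step 1: the posterior is nearly constant on each cell.** We have $D_3=\mathbb E\,\mathrm{KL}(Q\|q)=\mathbb E\,\mathrm{KL}(Q\|q^+)$. Therefore

$$\mathbb E\|\sqrt Q-\sqrt q\|^2\le D_3,\qquad \mathbb E\|\sqrt q-\sqrt{q^+}\|^2\le4D_3.\tag{4}$$

Apply Lemma 9 to each coordinate of $\sqrt q$ in each cell and sum. This gives $\mathbb E\|\sqrt q-\mathbb E[\sqrt q\mid A]\|^2\le2D_3/\gamma$.

Put $V_{ab}:=p_a\operatorname{Var}(\sqrt{Q_b}\mid A=a)$. The conditional mean minimizes squared error, so the triangle inequality in $L^2$ yields

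$$\sum_{a,b}V_{ab}\le\mathbb E\big\|\sqrt Q-\mathbb E[\sqrt q\mid A]\big\|^2\le\big(1+\sqrt{2/\gamma}\big)^2D_3\le\frac{6D_3}\gamma.\tag{5}$$

**Step 2: overlapping cells have close feature laws.** Define the overlap $o_{ab}:=\mathbb E[Q_aQ_b]=p_a\mathbb E_{\Pi_a}Q_b$. It is symmetric, and $\sum_bo_{ab}=p_a$.

If $o_{ab}>0$, let $\Omega_{ab}:=Q_aQ_b\Pi/o_{ab}=\Omega_{ba}$. This probability measure has density $Q_b/\mathbb E_{\Pi_a}Q_b$ with respect to $\Pi_a$. Its affinity $w=\int\sqrt{d\Omega_{ab}\,d\Pi_a}\in[0,1]$ therefore satisfies

$$w^2=\frac{(\mathbb E_{\Pi_a}\sqrt{Q_b})^2}{\mathbb E_{\Pi_a}Q_b}=1-\frac{V_{ab}}{o_{ab}}.$$

Thus $d_H^2(\Pi_a,\Omega_{ab})=2(1-w)\le2V_{ab}/o_{ab}$. The same holds with $a$ and $b$ exchanged, so

$$o_{ab}\,d_H^2(\Pi_a,\Pi_b)\le4(V_{ab}+V_{ba}).\tag{6}$$

This inequality is trivial if $o_{ab}=0$.

**Step 3: close feature laws give close augmentation graphs.** Let $k_a(\cdot\mid u)$ be a version, defined for all $u$, of the law of $X$ given $U=u$ and $A=a$. Let $P_a$ be the law of $(X,U,X^+,U^+)$ in cell $a$. Let $\bar P_a$ draw $(U,U^+)\sim\Pi_a$ and decode the two features independently with $k_a$. Put $e_a:=d_H(P_a,\bar P_a)$.

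Take two independent copies of $(X,U)$ in cell $a$ as the reference measure. Then $P_a$ has density $r_a(x,x^+)$. The density of $\bar P_a$ is that of $\Pi_a$ relative to the product of its marginals. Consequently $\mathrm{KL}(P_a\|\bar P_a)=I(X;X^+\mid A=a)-I(U;U^+\mid A=a)$, and

$$\sum_ap_ae_a^2\le D_2.\tag{7}$$

In Definition 2.3, choose $F=k_b\circ f$ and $G=k_a\circ f$. Let $\Psi$ be the kernel that replaces each of two features $u$ by an independent draw from $k_a(\cdot\mid u)\otimes k_b(\cdot\mid u)$.

Replacing each feature by its $k_b$-decoding sends $P_a$ to $P_F$ and $\bar P_a$ to $\Psi\Pi_a$. Hence $d_H(P_F,\Psi\Pi_a)\le e_a$. Likewise $d_H(P^G,\Psi\Pi_b)\le e_b$. The triangle inequality and data processing give

$$\operatorname{dist}(\pi_a,\pi_b)\le e_a+e_b+d_H(\Pi_a,\Pi_b).$$

For $a=(S,y)$ and $b=(T,y')$ with $y\ne y'$, Cauchy–Schwarz now gives

$$\delta^2\le\tfrac{13}{12}\big(24e_a^2+24e_b^2+d_H^2(\Pi_a,\Pi_b)\big).$$

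Multiply by $o_{ab}$ and sum over these pairs. By (5)–(7),

$$o:=\sum_{y\ne y'}o_{(S,y),(T,y')}\le\frac{26}{\delta^2}\Big(D_2+\frac{D_3}\gamma\Big).\tag{8}$$

**Step 4: from overlap to classification.** Given $U$, draw $(Z',Y')\sim q$ independently of everything else. Randomization cannot improve on $\hat y$, so $\epsilon(f)\le P(Y'\ne Y)$.

Since $q_{(z,y)}\le P(Y=y\mid U,Z=z)$ and $1-x\le-\log x$, we have $P(Y'\ne Y,\,Z'=Z)\le H(Y\mid U,Z)=D_1$.

For the other case, use $q_b\le2Q_b+2(\sqrt{q_b}-\sqrt{Q_b})^2$. Sum over the cells $b$ that differ from $A$ in both coordinates and take expectations. By (4), $P(Y'\ne Y,\,Z'\ne Z)\le4o+2D_3$.

Thus $\epsilon(f)\le D_1+4o+2D_3$. Inequality (8) and $\gamma\delta^2\le2$ complete the proof. ∎

## D Proof of Theorem 3

Put $t=\lambda-1$ and $J:=\mathbb E\,\mathrm{KL}\big(P(Z\in\cdot\mid U)\,\big\|\,\theta_{\hat y(U)}\big)$. By the definition of $L$,

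$$H(Z\mid U)+J=-\mathbb E\log\theta_{\hat y(U)}(Z)\le H(Z\mid Y)+L\epsilon(f).$$

Hence every encoder satisfies

$$I(U;Z)-I(Y;Z)\ge J-L\epsilon(f).\tag{9}$$

From the definitions, for every $\lambda$,

$$\Delta_\lambda(f)=D(f)+t\,[I(U;Z)-I(Y;Z)].\tag{10}$$

Condition (2) says that $t>0$ and $tL\kappa\le1/2$. Theorem 2 then gives $\Delta_\lambda\ge D/2+tJ\ge0$. It follows that

$$\epsilon(f)\le2\kappa\Delta_\lambda(f),\qquad J\le\Delta_\lambda(f)/t.\tag{11}$$

**Transfer.** Let $v=P(Z=S\mid U)$. Pointwise,

$$\vartheta\le\theta_{\hat y(U)}(S)\le2v+2\Big(\sqrt v-\sqrt{\theta_{\hat y(U)}(S)}\Big)^2.$$

The last square is at most the divergence in the definition of $J$. Integrate over the event $\{g(U)\ne\hat y(U)\}$ to obtain

$$\vartheta\,P(g(U)\ne\hat y(U))\le2\big(\alpha\operatorname{err}_S(g\circ f)+\epsilon(f)+J\big).$$

Also $(1-\alpha)\operatorname{err}_T(g\circ f)\le\epsilon(f)+P(g(U)\ne\hat y(U))$. These two inequalities and (11) prove (3).

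**Attainability.** Choose kernels $F_y,G_y$ between the cells $(S,y)$ and $(T,y)$. Encode a point $x$ of the first cell as $(y,x,F_y(x))$, and a point $x$ of the second as $(y,G_y(x),x)$.

Then $D_1=D_2=0$, and $Y$ is a function of $U$. By (10), the chain rule and Lemma 10,

$$\begin{aligned}\Delta_\lambda&=I(U^+;Z\mid U,Y)+tI(U;Z\mid Y)\\&\le\max\{1,t\}\,I(U,U^+;Z\mid Y)\le\max\{1,t\}\sum_yP(Y=y)\,d_H^2(P_{F_y},P^{G_y}).\end{aligned}$$

Take the infimum over the kernels. ∎

## E Proof of Theorem 4

**(i)** We have $\mathcal L_\lambda=-I_0+D-(1-\lambda)I(U;Z)$. The identity encoder has $D=0$ and $I(U;Z)=H(Z)$, so it is a minimizer for $\lambda\le1$. For $\lambda<1$, every minimizer satisfies both equalities. Then $H(Z\mid U)=D_1=0$, so $U$ determines the cell. A classifier can therefore be correct on all source cells and incorrect on all target cells.

**(ii)** Give the two classes weights $(3/4,1/4)$ in the source and $(1/4,3/4)$ in the target. Then $L=\log3$ and $I(Y;Z)>0.13$.

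Each cell has two states. For $0<\eta\le0.05$, let $\nu_y=(u_y,1-u_y)$ with $u_1=1/4$ and $u_2=1/4+\eta$. In both domains, class $y$ has the pair law

$$\pi_y=(1-\gamma)\operatorname{diag}(\nu_y)+\gamma\,\nu_y\otimes\nu_y.$$

Its spectral gap is $\gamma$. Also $\delta_0=0$ and $d_H^2(\nu_1,\nu_2)\le2\eta^2$.

We first show that $\delta\asymp\eta$. Joint convexity of $d_H^2$ gives $\delta\le d_H(\pi_1,\pi_2)\le2\eta$. For the lower bound, $d_H^2(\pi_y,\nu_y\otimes\nu_y)=2-2w_\gamma(u_y)$, where

$$w_\gamma(u)=\sum_{v\in\{u,1-u\}}v^{3/2}\sqrt{1-\gamma+\gamma v}+2\sqrt\gamma\,u(1-u).$$

On $[0.25,0.3]$ we have $w_0'(u)=\frac32(\sqrt u-\sqrt{1-u})<-0.43$. By continuity, $w_\gamma'\le-0.4$ there for all $\gamma$ below a universal constant. The two distances $d_H(\pi_y,\nu_y\otimes\nu_y)$ are at most $\sqrt2$, so they differ by at least $0.4\eta/\sqrt2$. Lemma 8 gives $\delta\ge\eta/11$.

Let $f_0$ output the state and a flag indicating whether the class is the majority class of its domain. This encoder matches the wrong classes. The flag is independent of $Z$, and the flag together with $Z$ determines $A$. Thus $D_1=D_2=0$. The transition law from state $i$ in class $y$ stays at $i$ with probability $1-\gamma$ and otherwise draws from $\nu_y$. Lemma 10 and joint convexity therefore give

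$$I(U;Z)\le2\eta^2\le0.005,\qquad D(f_0)=I(U^+;Z\mid U)\le2\gamma\eta^2.$$

By (9), $\epsilon(f_0)\ge0.125/\log3>0.1$.

If $t=\lambda-1\ge400\gamma\eta^2$, then (10) gives $\Delta_\lambda(f_0)\le-0.12t$. By (9) and (10), every encoder has $\Delta_\lambda(f)\ge-t\epsilon(f)\log3$. Every minimizing sequence therefore has $\liminf\epsilon(f)\ge0.12/\log3>0.1$. Since $\eta\le11\delta$, both claims follow.

**(iii)** Choose $F,G$ for $(\pi_{S,1},\pi_{S,2})$ with $d_H(P_F,P^G)<\eta$. The laws $P_F$ and $P^G$ are renderings of the two source classes on a common space. Let the target space consist of two disjoint copies of that space, each of mass $1/2$.

In the first target, copy 1 carries $P_F$ with label 1, and copy 2 carries $P^G$ with label 2. In the second target, exchange the copies. Lemmas 8 and 9 give the claims about $\gamma$, $\delta_0$ and $\delta$.

The two unlabeled pair laws are at Hellinger distance less than $\eta$. The two joint laws of $n$ pairs and a test point are therefore within total variation $\eta\sqrt{n+1}$. Every test point has opposite labels under the two targets, so a prediction is a test between them. The two error probabilities sum to at least $1-\eta\sqrt{n+1}$. ∎

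## F Proof of Theorem 5

Let $\mathcal R(f):=\mathcal R_K(f)+\lambda\sup_{h\in\mathcal H}\mathcal R_d(f,h)$, evaluated under the model. We write $\varepsilon$ for any quantity of order $\widetilde O(\sigma^2+\rho)+O(1/K)$.

**Bound (I): approximation.** Let $f^\circ=(\phi,\sqrt w\,\psi)$, where $w(1-\cos(2\pi/C))=\log n$. Its values lie in $[-B,B]^d$.

For almost every anchor $x$ of class $y$, Assumption 4.3 and $\int r_a(x,\cdot)\,d\mu_a=1$ show that a negative $X^-$ satisfies

$$\mathbb E\,e^{\langle f^\circ(x),f^\circ(X^-)\rangle}\le e^w\big(p_y/c_y+O(1/n)\big),\qquad p_y:=P(Y=y).$$

The quantities $c_y$ and $r_a$ are bounded above and away from zero. Jensen's inequality over the negatives gives

$$\mathcal R_K(f^\circ)\le\mathbb E\log\Big(\frac1{K+1}+\frac{p_Y+O(1/n)}{r_A(X,X^+)}\Big)\le-H(Y)-I(X;X^+\mid A)+O\Big(\frac1K+\frac1n\Big).$$

Now $H(Y)+I(X;X^+\mid A)=I_0+I(Y;Z)$ and $I(f^\circ(X);Z)=I(Y;Z)$. Hence $\mathcal R(f^\circ)\le\mathcal L_\lambda^0+\varepsilon$.

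The contrastive loss is $4dB$-Lipschitz in $f$ for the supremum norm, uniformly in $K$. Rounding $u$ and $u'$ with the same $\xi$ gives different results with probability at most $\|u-u'\|_1/\sigma$. So each $h\in\mathcal H$ is $(2d\log n/\sigma)$-Lipschitz for that norm.

Lemma 11, applied to $f^\circ/B$, gives $f\in\mathcal F$ with $\|f-f^\circ\|_\infty\lesssim B\sigma^3$. Therefore $\inf_{\mathcal F}\mathcal R\le\mathcal L_\lambda^0+\varepsilon$.

**Bound (II): estimation.** All losses are $O(\log n)$ in absolute value. Changing the pair law by $\rho$ in total variation thus changes $\mathcal R$ by $O(\rho\log n)$.

Cover $\mathcal F$ and $\mathcal H$ in the supremum norm at scale $n^{-2}$. The logarithm of the size of the product cover is $\widetilde O(\sigma^{-3p/\beta}+\sigma^{-d})=\widetilde O(n\sigma^4)$. By Hoeffding's inequality, a union bound and the Lipschitz bounds above, the expected uniform deviation of the empirical objective is $\widetilde O(\sigma^2)$. Hence $\mathbb E\mathcal R(\hat f)\le\mathcal L_\lambda^0+\varepsilon$.

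**Bound (III): from $\mathcal H$ to all discriminators.** Fix $\hat f$, and from now on write $U=\bar f(X)$. Independent rounding leaves the conditional mean of each score unchanged and perturbs each score by at most $3dB\sigma$. The Hessian form of log-sum-exp at a vector $v$ is a variance, so it is at most $\|v\|_\infty^2$. Taylor's theorem gives

$$\mathcal R_K(\bar f)\le\mathcal R_K(\hat f)+\tfrac12(3dB\sigma)^2.$$

Let $c$ be the log-odds of $Z$ given $U$, clipped to $[-\log n,\log n]$. Clipping increases the logistic loss by at most $1/n$. The function $h(u)=\mathbb E\,c(\bar u)$ belongs to $\mathcal H$. Convexity of the logistic loss gives $\mathcal R_d(\hat f,h)\ge I(U;Z)-1/n$.

Put $\Gamma:=\mathcal R_K(\bar f)+I(U;U^+)\ge0$. We have shown that $\mathcal L_\lambda(\bar f)+\Gamma\le\mathcal R(\hat f)+\widetilde O(\sigma^2)$. By Bound (II) and Theorem 3,

$$\mathbb E\Delta_\lambda(\bar f)\le\varepsilon,\qquad\mathbb E\Gamma\le\varepsilon,\qquad\mathbb E\epsilon(\bar f)\le\kappa\varepsilon.\tag{12}$$

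**Bound (IV): the downstream classifier.** Let $\hat y$ attain $\epsilon(\bar f)$. Give the candidates $U_0,\dots,U_K$ softmax weights proportional to $e^{\langle U,U_j\rangle}$. Let $\omega$ be the total weight of those with $\hat y(U_j)\ne\hat y(U)$.

Subtract $\log2$ from the score of every pair on which $\hat y$ disagrees. The loss changes by $\log2\cdot\mathbf 1\{\hat y(U_0)\ne\hat y(U)\}+\log(1-\omega/2)$. The new risk is still at least $-I(U;U^+)$. Therefore $-\Gamma\le2\epsilon(\bar f)\log2-\mathbb E\omega/2$, which gives

$$\mathbb E\omega\le2\Gamma+3\epsilon(\bar f).$$

Let $\mathbb E_0$ denote expectation when the anchor and all candidates are independent. Let $\bar r$ be the density of $(U,U^+)$ relative to the product of its marginals. It is a conditional expectation of the corresponding density of $(X,X^+)$, so $\bar r\le M:=\max_a\|r_a\|_\infty/p_a$.

Since $\omega$ is symmetric in the candidates, $\mathbb E\omega=\mathbb E_0[W\omega]$, where $W=\frac1{K+1}\sum_j\bar r(U,U_j)$. Under $\mathbb E_0$, the variable $W$ has mean $1$ and variance at most $M/K$. Splitting on the event $W\ge1/2$ and applying Chebyshev's inequality gives

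$$\mathbb E_0\omega\le2\mathbb E\omega+4M/K.$$

Now draw anchors $U,U'$ that are conditionally independent given their common cube in (c), and independent of the candidates. Their scores for any candidate differ by at most $2$, so their softmax weights differ by a factor of at most $e^4$. If $\hat y(U)\ne\hat y(U')$, every candidate disagrees with at least one anchor. The two values of $\omega$ then sum to at least $e^{-4}$. Hence $P(\hat y(U)\ne\hat y(U'))\le2e^4\mathbb E_0\omega$.

The most likely value of $\hat y$ in each cube defines a member of $\mathcal G$. It disagrees with $\hat y$ with at most this probability. Consequently,

$$\alpha\min_{g\in\mathcal G}\operatorname{err}_S(g\circ\bar f)\lesssim\epsilon(\bar f)+\Gamma+1/K.$$

Finally, $\log|\mathcal G|=O(B^{2d})$. Bernstein's inequality and a union bound give, conditionally on $\hat f$,

$$\mathbb E\operatorname{err}_S(\hat g\circ\bar f)\lesssim\min_{g\in\mathcal G}\operatorname{err}_S(g\circ\bar f)+\frac{\log(2|\mathcal G|)}m.$$

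Insert these bounds and (12) into (3). ∎

## G Proofs of Propositions 6 and 7

In both examples $\alpha=1/2$ and $L=\log9$, and corresponding classes have the same pair law. Lemma 8 gives $\delta>0$.

**Proposition 6.** Class 1 has the single state $0$. Class 2 has states $\{0,1\}$ and pair law $\frac12\operatorname{diag}(\nu)+\frac12\nu\otimes\nu$ with $\nu$ uniform. Call its density $r$. The class weights are $(0.9,0.1)$ in the source and $(0.1,0.9)$ in the target, so $I(Y;Z)>0.368$.

Let $f_0$ output the state and the majority flag. Use the score $\log r$ of the two states when the flags agree, and let the score tend to $-\infty$ otherwise. Within each domain, the limit is the log density ratio of positives to negatives, up to a function of the anchor. Its softmax is thus the Bayes posterior for the position of the positive, and it attains the infimum of the contrastive risk over all encoders and scores.

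For $f_0$, we have $I(U;Z)=H(1/4,3/4)-\frac12\log2<0.216$. Every minimizing sequence therefore has $\limsup I(U;Z)\le0.216$. By (9), $\liminf\epsilon(f)\ge0.152/\log9>0.06$. ∎

**Proposition 7.** Class 0 is a single point of weight $1/2$ in each domain. The remaining classes form $N=400$ couples. Each couple has weight $1/(2N)$ in both domains, split $9:1$ in the source and $1:9$ in the target. Give these classes connected two-state graphs with distinct positive values of $d_H(\pi,\mu\otimes\mu)$. Then $I(Y;Z)>0.184$. Add $\log2$ to the contrastive risk, which makes the loss nonnegative.

Let $f_1$ output only the index of the couple, or $0$ for class 0. It has contrastive risk $(\frac14+\frac1{4N})\log2$ and $I(U;Z)=0$. The encoder $f_2=(f_1,Z)$ has half this contrastive risk and $I(U;Z)=\log2$.

Let $f$ be a minimizer. If it gives the two points of class 0 different features, some source-optimal classifier mislabels the target point. Its pooled error is at least $1/4$.

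Otherwise, positive and negative have the same feature whenever both belong to class 0. The contrastive risk of $f$ is then at least $\frac14\log2$. Comparison with $f_2$ gives $\lambda\ge\frac18(1-\frac1N)>0.12$. Comparison with $f_1$ gives $\lambda I(U;Z)\le\log2/(4N)$, so $I(U;Z)<0.004$. By (9), $\epsilon(f)\ge0.18/\log9>0.08$. ∎

## H Auxiliary Results

**Lemma 8.** Replacing either law by a rendering leaves $\operatorname{dist}$ unchanged. On a common space, $\operatorname{dist}\le d_H$. If $\pi,\pi'$ have marginals $\mu,\mu'$, then

$$\operatorname{dist}(\pi,\pi')\ge\tfrac13\big|d_H(\pi,\mu\otimes\mu)-d_H(\pi',\mu'\otimes\mu')\big|.$$

*Proof.* Let $\Lambda$ render $\pi'$, with left inverse $\Lambda^-$. Replacing $(F,G)$ by $(\Lambda\circ F,\,G\circ\Lambda^-)$ applies one common kernel to $P_F$ and $P^G$. So rendering does not increase the distance. Conversely, given kernels $(F,G)$ for the rendered law, use $(\Lambda^-\circ F,\,G\circ\Lambda)$. This applies $\Lambda^-$ to both laws and proves the reverse inequality. Identity kernels give $\operatorname{dist}\le d_H$.

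The laws $P_F$ and $P^G$ are renderings of $\pi$ and $\pi'$. Rendering preserves the Hellinger distance from a pair law to the product of its marginals. The products of the marginals of $P_F$ and of $P^G$ are within $\sqrt2\,d_H(P_F,P^G)$ of each other. The triangle inequality and $1+\sqrt2<3$ give the last claim. ∎

**Lemma 9.** The inequality in Assumption 4.1 also holds for $(U,U^+)$ in each cell, for every randomized encoder.

*Proof.* Put $\bar\varphi(X)=\mathbb E[\varphi(U)\mid X]$ and $v=\mathbb E\operatorname{Var}(\varphi(U)\mid X)$. Passing from $\bar\varphi(X)$ to $\varphi(U)$ adds $v$ both to the variance and to half the mean squared difference between the views. Since $\gamma\le1$, the inequality is preserved. ∎

**Lemma 10.** If $Z$ is binary and $V$ has conditional laws $P$ and $Q$, then $I(V;Z)\le d_H^2(P,Q)$.

*Proof.* Let $\theta,1-\theta$ be the prior weights and let $p,q$ be densities. The bound $\mathrm{KL}\le\chi^2$ gives

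$$I(V;Z)\le\int\frac{\theta(1-\theta)(p-q)^2}{\theta p+(1-\theta)q}.$$

By Cauchy–Schwarz, $\theta(1-\theta)(\sqrt p+\sqrt q)^2\le\theta p+(1-\theta)q$. ∎

**Lemma 11 (Schmidt-Hieber, 2020, Theorem 5 and Lemma 5).** Fix a ball of $\beta$-Hölder functions on $[0,1]^p$. For $N\ge2$, there is a class of ReLU networks with depth $O(\log N)$, width $O(N)$ and $O(N\log N)$ nonzero parameters in $[-1,1]$ that approximates every member of the ball uniformly within $O(N^{-\beta/p})$. Its logarithmic covering number in the supremum norm at scale $\tau\in(0,1)$ is $O(N\log^2N\,\log(N/\tau))$. For a fixed number of outputs, the same orders hold by treating each coordinate separately.
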